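\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\ZB}{\mathbb{Z}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\NTD}{\texttt{NTD}}
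\newcommand{\CTD}{\texttt{CTD}}
\newcommand{\tO}{\widetilde{O}}

\title{A Monte Carlo Representation of Distributional Temporal Difference Learning and Talagrand's Inequality along a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional policy evaluation asks for the law of the discounted return of a policy.
Given $m$ independent rollouts, the empirical measure estimates this law, and its error is understood in essentially every metric.
We prove that distributional temporal difference learning (TD) with step size about $1/m$, run along a single trajectory, inherits this theory.
Up to a small displacement, which includes an observable initialization term, the iterate at each state lies within relative entropy $\tO(1/m)$ of a conditional expectation of the empirical measure of $m$ returns.
These returns are independent when the trajectory is stationary, and a general start costs only a logarithm in the resulting tail bounds.
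The representation holds for every finite Markov decision process.
It assumes no mixing, no coverage, and no relation between the step size and the horizon $H=(1-\gamma)^{-1}$.

We deduce Talagrand's inequality for the TD iterate, Wasserstein bounds governed by the individual return distribution, and finite-sample confidence bands that can be computed from the data alone.
For an irreducible chain, $\tO(N/\mu_{\min}+\thit)$ transitions give error $\varepsilon$, with $N=H^3/\varepsilon^2$ in the $1$-Wasserstein distance, $N=H^2/\varepsilon^2$ in the Cram\'er distance, and, for returns with bounded densities, $N=H/\varepsilon^2$ in the Kolmogorov--Smirnov distance.
Here $\mu_{\min}$ is the smallest stationary probability and $\thit$ is the hitting time.
All three rates are minimax optimal up to logarithms over the whole range of accuracies.
The first two hold for the unmodified algorithm.
The bands and the third rate use step size $1/m$ on self-transitions and $1/(m+1)$ on all others, and the bands are false without this adjustment.
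\end{abstract}

\tableofcontents

\section{Introduction}

A decision maker who is exposed to rare losses needs more than an expected return.
Distributional reinforcement learning \citep{bdm2017,bdr2023} therefore studies the whole law $\eta^\pi(s)$ of the return of a policy $\pi$ from a state $s$.
Estimating this law is called distributional policy evaluation.

The simplest estimator is the empirical measure of $m$ independent rollouts.
It comes with a complete theory, including the Dvoretzky--Kiefer--Wolfowitz confidence band \citep{massart1990} and Talagrand's inequality for arbitrary classes of test functions \citep{talagrand1996}.
Distributional temporal difference learning (TD) needs no resets and works online from one trajectory, but its theory has been built one metric at a time, by contraction arguments.
Write $H=(1-\gamma)^{-1}$.
Using a Freedman inequality in Hilbert spaces, \citet{pzz2024} obtained the optimal rate $H^3/\varepsilon^2$ in the $1$-Wasserstein distance with a generative model.
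They asked whether the algorithm attains it on a trajectory without variance reduction.
\citet{kaya2026}, building on \citet{peng2026}, showed that it does for $\varepsilon\le1$.

These results say little about the probability of an event, such as a loss beyond a given threshold.
The Bellman operator is not a strict contraction in the Kolmogorov--Smirnov distance.
Moreover, the available bounds need step sizes below about $1/H$, and hence at least $H^2$ visits to each state, whereas a few rollouts of length about $H$ already estimate a probability to constant accuracy.
This leads to a broader question:
\emph{does distributional TD on one trajectory inherit the statistical theory of independent rollouts?}

\subsection{Contributions}

We show that it does, up to logarithmic factors.

First, we prove a Monte Carlo representation of the iterate (Theorem~\ref{thm:rep}), which is our main result.
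With step size about $1/m$, distributional TD is close in relative entropy to a conditional expectation of the empirical measure of $m$ rollouts.
Jensen's inequality then transfers bounds from the empirical measure to TD.
The theorem covers vector-valued rewards, and the chain need not be irreducible.

Second, we derive Talagrand's inequality for the iterate (Theorem~\ref{thm:tal}) and a confidence band for the distribution function of the return (Theorem~\ref{thm:band}).
The band has explicit constants, narrows in the tails, and involves no unknown parameter of the chain.
We know of no earlier result of either kind for a TD iterate on Markovian data.

Third, we obtain sample complexities that are optimal at every accuracy in the Wasserstein, Cram\'er and Kolmogorov--Smirnov distances (Theorems~\ref{thm:lower} and~\ref{thm:complexity}).

The proof stitches the observed transitions into $m$ disjoint rollouts, reading the data backward.
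These rollouts are biased.
A spanning tree argument shows that they become exactly independent and unbiased if each waits for one extra visit whenever it changes state.
A union bound over the steps of a rollout would charge about $H/m$ for this delay.
We show instead that, on every fixed trajectory, its cost is at most $1/(m-1)$ times the increase of an entropy, and that the total increase is logarithmic.

\subsection{Related Work}

\paragraph{Theory of Distributional Policy Evaluation}
\citet{rowland2018} proved asymptotic convergence of categorical TD.
\citet{zhang2023} gave finite-sample bounds and asymptotic inference for a model-based estimator, and \citet{rowland2024} reached the optimal Wasserstein rate with a model-based method.
\citet{pzz2024}, our starting point, reached it with TD, extending the scalar result of \citet{li2024}.
Quantile and multivariate representations are studied by \citet{cheng2026} and \citet{wiltzer2024}, respectively.

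The closest works are \citet{peng2026}, for scalar TD, and \citet{kaya2026}, for categorical TD in Hilbert norms.
They read the trajectory backward, as we do, and they already obtain an additive hitting-time term.
Their method is a Poisson equation for the reversed chain.
For step size $\alpha\le1-\sqrt\gamma$, the bound of \citet{kaya2026} contains a term of order $\alpha H^2$ on the Wasserstein scale.
The corresponding term here is $\tO(\alpha H)$, with no such restriction on $\alpha$, and our result is not tied to a norm.
Table~\ref{tab} compares the rates.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
 & Data & $W_1$ & Cram\'er & KS\\ \hline
\citet{zhang2023} & generative & $H^4/\varepsilon^2$ & -- & $H^4/\varepsilon^2$\\ \hline
\citet{rowland2024} & generative & $H^3/\varepsilon^2$ & -- & --\\ \hline
\citet{pzz2024} & generative & $H^3/\varepsilon^2$, $\varepsilon<1$ & $H^{5/2}/\varepsilon^2$ & --\\ \hline
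\citet{kaya2026} & trajectory & $H^3/\varepsilon^2$, $\varepsilon\le1$ & $H^2/\varepsilon^2+H^{5/2}/\varepsilon$ & --\\ \hline
This work & trajectory & $H^3/\varepsilon^2$, $\varepsilon<H$ & $H^2/\varepsilon^2$ & $H/\varepsilon^2$\\ \hline
\end{tabular}
\caption{Samples per state ($\mu_{\min}T$ for a trajectory of length $T$), omitting logarithms and the additive hitting time. The Kolmogorov--Smirnov (KS) bounds assume bounded densities.}
\label{tab}
\end{table}

\paragraph{TD and Monte Carlo}
\citet{grunewalder2011} and \citet{cheikhi2023} compare batch TD with Monte Carlo for estimating means.
\citet{fonteneau2010} build an estimator by stitching observed transitions into artificial rollouts; here the stitching is only a device of proof.
The stochastic Bellman equations of \citet{rowland2024} and \citet{pzz2024}, used there to bound a variance, describe updates with step size one.
Constant-step stochastic approximation is in general biased on Markovian data \citep{huo2023}, so an exact representation should not be expected.

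\paragraph{Probabilistic Tools}
Our backward walker is the usual dual of a linear particle system \citep{liggett1985}.
The invariant law of last exits comes from the proof of the Markov chain tree theorem \citep{anantharam1989,broder1989,aldous1990}; its form with one cycle is familiar from rotor walks \citep{holroyd2008}.
Quadratic potentials for TD along an arbitrary sequence go back to \citet{schapire1996}.

\medskip
Sections~\ref{sec:back} and~\ref{sec:alg} give the setting and the algorithms.
Section~\ref{sec:eff} states the statistical results, and Section~\ref{sec:rep} states the representation behind them.
Section~\ref{sec:outline} derives the representation from two lemmas, and Section~\ref{sec:conc} concludes.
The appendices contain all remaining proofs.

\section{Backgrounds}\label{sec:back}

\subsection{Markov Decision Processes}

Fix a Markov decision process (MDP) with finite state space $\gS$, discount factor $\gamma\in(0,1)$ and rewards in $[0,1]^d$, together with a stationary policy $\pi$.
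The usual case is $d=1$.
A \emph{transition} is a triple $(y,r,y')$ of a state, a reward and a next state, and it is a \emph{loop} if $y'=y$.
Let $Q_y$ be the law of a transition out of $y$ under $\pi$.
The reward and the next state may be dependent.

We observe one trajectory $\gD=(e_0,\dots,e_{T-1})$, where $e_t=(s_t,r_t,s_{t+1})$ has law $Q_{s_t}$ given the past.
The law of $s_0$ is arbitrary.
The return $G^\pi(s)=\sum_{t\ge0}\gamma^tr_t$ of a trajectory started at $s$ has law $\eta^\pi(s)$ and mean $V^\pi(s)$.
This law belongs to the set $\sP$ of probability measures on $[0,H]^d$.

When the state chain is irreducible, $\mu$ denotes its stationary law and $\mu_{\min}=\min_y\mu(y)$.
We set $\thit=1+\max_{x,y}\EB_x\tau_y$, where $\tau_y=\min\{t\ge0:s_t=y\}$.
If the chain has mixing time $t_{\mathrm{mix}}$, then $\thit=\tO(t_{\mathrm{mix}}/\mu_{\min})$.
Throughout, $\tO$ hides factors logarithmic in the parameters of the statement.

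\subsection{Distances between Distributions}

We write $\nu f=\int f\,d\nu$, and $\|\cdot\|$ is the maximum norm on $\RB^d$.
The $1$-Wasserstein distance $W_1(\nu,\nu')$ is the least value of $\EB\|X-X'\|$ over couplings of $\nu$ and $\nu'$.
It equals the supremum of $|\nu f-\nu'f|$ over $1$-Lipschitz functions $f$.

For $d=1$, let $F_\nu$ be the distribution function of $\nu$.
The $L^1$, $L^2$ and $L^\infty$ norms of $F_\nu-F_{\nu'}$ are $W_1$, the Cram\'er distance $\ell_2$ and the Kolmogorov--Smirnov distance $\KS$.
We always have $\ell_2^2\le W_1$, and on $\sP$ we have
\begin{equation}\label{eq:metrics}
W_1\le\sqrt H\,\ell_2\le H\cdot\KS .
\end{equation}
The conditional value at risk of a law on $[0,\infty)$ at level $q\in(0,1]$ is
\[
\CVaR_q(\nu)=\frac1q\int_0^qF_\nu^{-1}(u)\,du=\int_0^\infty\big(1-F_\nu(x)/q\big)_+\,dx .
\]
Relative entropy is denoted by $\KL$, and by $\kl$ for Bernoulli laws.
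We use the data processing inequality and the Donsker--Varadhan inequality $\nu g\le\KL(\nu\|\nu')+\log\nu'e^g$.

\section{Distributional Temporal Difference Learning}\label{sec:alg}

\subsection{Non-parametric and Categorical Distributional TD}

Let $b_{r,\gamma}(x)=r+\gamma x$, and let $\#$ denote push-forward.
Non-parametric distributional TD (\NTD) starts from any $\eta_0\in\sP^{\gS}$.
At time $t$ it changes only the entry $s_t$:
\begin{equation}\label{eq:ntd}
\eta_{t+1}(s_t)=(1-\alpha_t)\,\eta_t(s_t)+\alpha_t\,(b_{r_t,\gamma})_\#\eta_t(s_{t+1}).
\end{equation}
The means $V_t(s)$ of these measures follow classic TD.

For $d=1$, categorical TD (\CTD) keeps its iterates on the grid $\{0,H/K,\dots,H\}$ by projecting the target in \eqref{eq:ntd}.
The projection splits each point mass between the two neighboring grid points so as to preserve its mean.

\subsection{Step Sizes and the Target Distribution}

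Fix an integer $m\ge2$ and put
\[
\alpha=\frac1{m+1},\qquad\beta=\frac1m .
\]
The \emph{plain} rule is $\alpha_t\equiv\alpha$.
The \emph{balanced} rule takes $\alpha_t=\beta$ if $e_t$ is a loop and $\alpha_t=\alpha$ otherwise.
The two rules coincide on chains without loops.

The plain rule gives loops slightly too little weight.
To treat both rules together, we define a target $\eta^\star$.
For the balanced rule, $\eta^\star=\eta^\pi$.
For the plain rule, take a trajectory from $s$ and delete each loop independently with probability $\alpha$.
Let $G^\star(s)$ be the discounted return of the remaining sequence, and let $\eta^\star(s)$ be its law.

\begin{lemma}\label{lem:thin}
This coupling satisfies $\EB\|G^\star(s)-G^\pi(s)\|\le H/m$.
\end{lemma}

\subsection{The Initialization Residual}

One further number per state records how much of the initialization remains.
Let $\rho_0\equiv1$, and update only the entry $s_t$ by
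\[
\rho_{t+1}(s_t)=(1-\alpha_t)\rho_t(s_t)+\alpha_t\gamma\rho_t(s_{t+1}).
\]
For a resolution $\kappa>0$ and a failure probability $\delta\in(0,1)$, define
\begin{equation}\label{eq:notation}
\begin{gathered}
\Lambda=\log\Big((m+1)|\gS|(T+1)(1+H/\kappa)^d\Big),\qquad L=\Lambda+\log\frac2\delta,\\
\omega_T(s)=\kappa+H\rho_T(s).
\end{gathered}
\end{equation}
For \CTD, add $H^{3/2}/(2K)$ to $\omega_T(s)$.
All these quantities are known to the learner.
The resolution does not affect the algorithm, and it can be made polynomially small at a logarithmic cost.
Unless stated otherwise, our results hold for both algorithms and both step size rules.

\section{Statistical Efficiency}\label{sec:eff}

The results of this section are proved in Appendix~\ref{app:eff}.

\subsection{Minimax Lower Bound}

We begin with the benchmark.
It is a standard two-point bound \citep[compare][]{pzz2024,kaya2026}, stated for the whole range of accuracies.

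\begin{theorem}[Lower bound]\label{thm:lower}
Let $d=1$, $\gamma\ge1/2$, $\mu_0\in(0,1/4]$, $\epsilon\in(0,1]$ and $T\le H/(32\mu_0\epsilon^2)$.
For every estimator $\hat\eta\in\sP^{\gS}$ there is a two-state MDP with $\mu_{\min}\ge\mu_0$, $\thit\le H/\mu_0$ and return densities at most $2$, for which
\[
\PB\Big(\max_sW_1(\hat\eta(s),\eta^\pi(s))\ge H\epsilon/80\Big)\ge3/8 .
\]
\end{theorem}

By \eqref{eq:metrics}, error $\varepsilon$ in $W_1$, $\ell_2$ and $\KS$ therefore requires $\mu_{\min}T$ to be at least of order $H^3/\varepsilon^2$, $H^2/\varepsilon^2$ and $H/\varepsilon^2$, respectively.

\subsection{Talagrand's Inequality with Markovian Data}

\begin{theorem}[Talagrand's inequality for distributional TD]\label{thm:tal}
Fix $s\in\gS$, and let $\hat\eta_m$ be the empirical measure of $m$ independent draws from $\eta^\star(s)$.
Let $\gF$ be a countable class of $C_\gF$-Lipschitz functions on $[0,H]^d$ with $|f-\eta^\star(s)f|\le b$ and $\var_{\eta^\star(s)}(f)\le\sigma^2$.
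Put $R=\EB\sup_{f\in\gF}|\hat\eta_mf-\eta^\star(s)f|$.
Then, with probability at least $1-\delta/|\gS|$,
\[
\sup_{f\in\gF}|\eta_T(s)f-\eta^\star(s)f|\le R+5\sqrt{\frac{(\sigma^2+8bR)L}{m}}+\frac{5bL}{m}+C_\gF\,\omega_T(s).
\]
\end{theorem}

The first three terms have the form of Talagrand's bound for $m$ independent rollouts, with coefficient one on the Monte Carlo risk $R$.
The Lipschitz constant multiplies only the displacement $\omega_T(s)$.

\begin{corollary}[Instance-dependent Wasserstein bound]\label{cor:w1}
Let $R_m(s)$ be the expected $W_1$ error of the empirical measure of $m$ independent draws from $\eta^\pi(s)$, and let $\sigma(s)^2=\EB\|G^\pi(s)-V^\pi(s)\|^2$.
With probability at least $1-\delta$, for all $s$,
\[
W_1(\eta_T(s),\eta^\pi(s))\le2R_m(s)+5\sigma(s)\sqrt{\frac Lm}+\frac{65HL}{m}+\omega_T(s).
\]
For $d=1$, the same statement holds for $|V_T(s)-V^\pi(s)|$ with $\sigma(s)/\sqrt m$ in place of $R_m(s)$.
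\end{corollary}

For $d=1$ we have $R_m(s)\le m^{-1/2}\int\sqrt{F(1-F)}\le H/(2\sqrt m)$, where $F=F_{\eta^\pi(s)}$.
For $d\ge3$ we have $R_m(s)\le C_dHm^{-1/d}$ \citep{fournier2015}.
The last assertion of the corollary is a Bernstein inequality for classic TD.

\subsection{Confidence Bands}

Let $\vartheta(p)=\arcsin\sqrt p$, with the argument clipped to $[0,1]$.

\begin{theorem}[Confidence band from one trajectory]\label{thm:band}
Let $d=1$ and $\Delta=\sqrt{2L/(m-1)}$.
With probability at least $1-\delta$, for all $s\in\gS$ and $x\in\RB$, with $h=\sqrt{\omega_T(s)}$,
\[
\vartheta\big(F_{\eta_T(s)}(x-\kappa-h)-h\big)-\Delta
\le\vartheta\big(F_{\eta^\star(s)}(x)\big)\le
\vartheta\big(F_{\eta_T(s)}(x+\kappa+h)+h\big)+\Delta .
\]
\end{theorem}

Under the balanced rule this is a band for the true law $\eta^\pi(s)$, valid for every finite MDP and every $T$.
Once $h$ is negligible, its width at a tail probability $p$ is $O(\sqrt{pL/m}+L/m)$.
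If the trajectory has missed states that matter to $s$, then $\rho_T(s)$ stays large and the band stays wide.

\begin{remark}[Stopping rules]
Replacing $\delta$ by $\delta/(T(T+1))$ makes the band valid for all $T$ at once.
The learner may then stop as soon as it is narrow enough.
\end{remark}

\begin{remark}[The horizontal slack]
Some displacement is unavoidable without a regularity assumption.
Take one state and Bernoulli$(p)$ rewards.
The return vanishes with probability one if $p=0$ and with probability zero if $p>0$, and a sample of fixed size cannot tell these cases apart as $p\to0$.
\end{remark}

\subsection{Sample Complexity}

Coverage enters only through the time needed to forget the initialization.

\begin{proposition}\label{prop:rho}
Suppose the chain is irreducible, and let $T_0=\lceil8(\thit+(m+1)H/\mu_{\min})\rceil$.
Then $\EB\sum_s\rho_T(s)^2\le3|\gS|\,2^{-T/T_0}$.
\end{proposition}

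\begin{theorem}[Sample complexity]\label{thm:complexity}
Let $d=1$, and suppose the chain is irreducible.
In each case below one can choose $m$ and
\[
T=\tO\big(N/\mu_{\min}+\thit\big)
\]
so that, with probability at least $1-\delta$, the {\NTD} iterate $\eta_T(s)$ estimates $\eta^\pi(s)$ with error at most $\varepsilon$ at every state.
\begin{enumerate}
\item[(a)] In $W_1$, for $0<\varepsilon<H$: $N=H^3/\varepsilon^2$.
\item[(b)] In $\ell_2$, for $0<\varepsilon<\sqrt H$: $N=H^2/\varepsilon^2$.
\item[(c)] For the value of $\CVaR_q$, for $0<\varepsilon<H$: $N=H^3/(q\varepsilon^2)$.
\item[(d)] In $\KS$, for $0<\varepsilon<1$, under the balanced rule, if every $\eta^\pi(s)$ has density at most $M$: $N=H/\varepsilon^2$. The dependence on $M$ is logarithmic.
\end{enumerate}
The same holds for {\CTD} with polynomially many atoms, and $K=O(H^{3/2}/\varepsilon)$ suffices in (a).
\end{theorem}

Cases (a), (b) and (d) match Theorem~\ref{thm:lower}.
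\citet{kaya2026} show that an additive hitting time is also necessary.
In (c), a Wasserstein bound alone would give $q^{-2}$ in place of $q^{-1}$.

\begin{remark}[Balancing is necessary for the band]
Take two states, and at each step stay with reward $1$ or switch with reward $0$, with equal probabilities.
The rewards defining $\eta^\pi$ are independent Bernoulli$(1/2)$ variables.
Under the plain rule, those defining $\eta^\star$ are Bernoulli$((1-\alpha)/(2-\alpha))$.
The two laws have variances at most $H/4$, and their means differ by at least $\alpha H/4$.
Let $H\to\infty$ with $m=\lceil H^{1/4}\rceil$, $T=\lceil H^2\rceil$ and $\kappa=1/H$.
Then $\Delta\to0$, and $\omega_T(s)\to0$ in probability by Proposition~\ref{prop:rho}.
Theorem~\ref{thm:band} and Chebyshev's inequality show that $\eta_T(s)$ and $\eta^\pi(s)$ concentrate on sets whose distance tends to infinity.
So the band of the plain rule does not cover $\eta^\pi$.
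\end{remark}

\section{The Monte Carlo Representation}\label{sec:rep}

The statistical error bounds above all come from the following theorem.

\begin{theorem}[Monte Carlo representation]\label{thm:rep}
Consider any finite MDP, any law of $s_0$ and any initialization.
Fix $m\ge2$, $T\ge1$, $\kappa>0$ and $s\in\gS$.
On an extension of the probability space there are random vectors $G_1,\dots,G_m\in[0,H]^d$ with the following properties.
\begin{enumerate}
\item[(i)] As measures, $\operatorname{Law}(G_1,\dots,G_m)\le e(T+1)\,\eta^\star(s)^{\otimes m}$.
If the chain is irreducible and $s_0\sim\mu$, the $G_i$ are independent with law $\eta^\star(s)$.
\item[(ii)] Let $\bar\eta=\EB\big[\frac1m\sum_{i=1}^m\delta_{G_i}\,\big|\,\gD\big]$.
Almost surely there is $\nu\in\sP$ such that
\[
\KL(\bar\eta\,\|\,\nu)\le\frac{\Lambda}{m-1}
\qquad\text{and}\qquad
W_1(\nu,\eta_T(s))\le\omega_T(s).
\]
\end{enumerate}
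\end{theorem}

Let $\hat\eta_m$ be as in Theorem~\ref{thm:tal}.
By Jensen's inequality and (i), every countable, uniformly bounded class of measurable functions $g$ satisfies
\begin{equation}\label{eq:transfer}
\EB\exp\Big(\sup_g\bar\eta g\Big)\le e(T+1)\,\EB\exp\Big(\sup_g\hat\eta_mg\Big).
\end{equation}
So Chernoff bounds for independent rollouts hold for $\bar\eta$, with $\log(e(T+1)/\delta)$ in place of $\log(1/\delta)$.
The relative entropy in (ii) has the same effect as a further increase of $\log(1/\delta)$ by $O(\Lambda)$.

\section{Proof Outlines}\label{sec:outline}

We derive Theorem~\ref{thm:rep} from Lemmas~\ref{lem:paths} and~\ref{lem:entropy}, which are proved in Appendix~\ref{app:rep}.

\subsection{The Backward Walker}

Fix the data and the state $s$.
A walker reads $e_{T-1},\dots,e_0$ in this order.
After reading $e_t$ it has a position $Y_t$ and a \emph{ledger} $(n_t,z_t)\in\Xi:=\ZB\times\RB^d$, which records its number of steps and its discounted reward.
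It starts from $Y_T=s$ and $(n_T,z_T)=(0,0)$.
If $Y_{t+1}=s_t$, the walker may \emph{take} $e_t$.
It then moves to $s_{t+1}$ and applies to its ledger the map
\[
\phi_t(n,z)=(n+1,\ z+\gamma^nr_t).
\]
Otherwise nothing changes.
Each $\phi_t$ is a bijection of $\Xi$ that preserves the product of counting measure and Lebesgue measure.

The \emph{TD walker} takes $e_t$ with probability $\alpha_t$ whenever $Y_{t+1}=s_t$.
By \eqref{eq:ntd}, the measure $\EB[(b_{z_t,\gamma^{n_t}})_\#\eta_t(Y_t)\mid\gD]$ does not depend on $t$ for \NTD.
The same is true of $\EB[\gamma^{n_t}\rho_t(Y_t)\mid\gD]$.
Therefore
\begin{equation}\label{eq:dual}
\eta_T(s)=\EB\big[(b_{z_0,\gamma^{n_0}})_\#\eta_0(Y_0)\,\big|\,\gD\big],
\qquad
\rho_T(s)=\EB[\gamma^{n_0}\mid\gD].
\end{equation}

\subsection{Delayed Walkers}

The path of the TD walker is not a trajectory of the MDP.
When the walker enters a state, it has seen how the latest excursion from that state ended.
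This carries information about how the excursion began, which is the next transition it is offered.
We make it skip that offer.

Call a walker \emph{ready} at time $t$ if there is a first time $t'\in[t,T]$ with $s_{t'}=Y_t$, and $Y_{t'}=Y_t$.
Otherwise call it \emph{waiting}.
Three rules follow from this definition.
\begin{itemize}
\item A walker with $Y_t=s_t$ is ready at time $t$. At time $T$, no other walker is.
\item A walker that takes a non-loop $e_t$ is waiting at time $t$.
\item If $Y_{t+1}\ne s_t$, reading $e_t$ changes neither position nor status.
\end{itemize}

Let $t^+$ be the first time after $t$ at which the trajectory returns to $s_t$.
Draw colors $c_1,\dots,c_T$ uniformly from $\{1,\dots,m\}$, independently of each other and of the data.
\emph{Delayed walker $i$} takes $e_t$ if and only if it is at $s_t$ and ready at time $t+1$, and $c_{t^+}=i$.
The map $t\mapsto t^+$ is injective.
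So, given the data and its own past, a ready walker accepts an offer with probability $\beta$.
No two walkers take the same transition.

\begin{lemma}[Independent paths]\label{lem:paths}
On an extension of the probability space there are infinite sequences of transitions $\Gamma^1,\dots,\Gamma^m$, exchangeable given $\gD$, such that the transitions taken by delayed walker $i$ form an initial segment of $\Gamma^i$.
Their joint law is at most $e(T+1)$ times the law of $m$ independent trajectories from $s$.
The two laws are equal if the chain is irreducible and $s_0\sim\mu$.
\end{lemma}

Under the plain rule, we delete each loop of each $\Gamma^i$ with probability $\alpha$, independently of everything else.
A walker does not enter deleted loops in its ledger.
Since $\beta(1-\alpha)=\alpha$, under either rule a delayed walker that is offered a loop $e_t$ applies $\phi_t$ with probability $\alpha_t$, just as the TD walker does.

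The next lemma bounds the cost of the delay.
It is deterministic, and it uses only that each transition starts where the previous one ended.

\begin{lemma}[Entropy comparison]\label{lem:entropy}
Fix any trajectory of length $T$, and let $U$ be uniform on $[0,\kappa]^d$ and independent of everything else.
Let $v$ and $w$ be the laws of $(Y_0,n_0,z_0+U)$ for a delayed walker and for the TD walker, respectively.
Then $\KL(v\,\|\,w)\le\Lambda/(m-1)$.
\end{lemma}

\subsection{Analysis of Theorem~\ref{thm:rep}}

Let $G_i$ be the discounted return of $\Gamma^i$, after the deletions if the rule is plain.
Part (i) follows from Lemma~\ref{lem:paths}.
By exchangeability, $\bar\eta$ is the law of $G_1$ given $\gD$.

For (ii), condition on $\gD$ and first consider \NTD.
For $n\ge0$ and $z\in[0,H+\kappa]^d$, define the box
\[
I(n,z)=[0,H]^d\cap\big(z+[-\kappa,\gamma^nH]^d\big).
\]
It contains the coordinatewise minimum $z\wedge H$, and its diameter is at most $\kappa+\gamma^nH$.
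Let $\mathsf M(y,n,z;\cdot)$ be the conditional law of $G_1$ given that delayed walker $1$ has $(Y_0,n_0,z_0+U)=(y,n,z)$.
Since $G_1\in z_0+\gamma^{n_0}[0,H]^d$, this law is carried by $I(n,z)$ outside a $v$-null set.
On that set we redefine it as $\delta_{z\wedge H}$.

We have $v\mathsf M=\bar\eta$, and we put $\nu=w\mathsf M$.
Data processing and Lemma~\ref{lem:entropy} give $\KL(\bar\eta\|\nu)\le\Lambda/(m-1)$.
By \eqref{eq:dual}, one run of the TD walker produces a sample of $\eta_T(s)$ and a sample of $\nu$ in the same box $I(n_0,z_0+U)$.
Hence
\[
W_1(\nu,\eta_T(s))\le\kappa+H\,\EB[\gamma^{n_0}\mid\gD]=\kappa+H\rho_T(s).
\]

For \CTD, let $\iota=H/K$ and compare with {\NTD} run on the same data from the same initialization.
We claim that corresponding entries always have a coupling $(X,X')$ with $\EB(X-X')^2\le\iota^2H/4$.
The projection adds a conditionally centered rounding error of variance at most $\iota^2/4$.
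So if the claim holds at time $t$, the two targets have a coupling of cost at most $(\gamma^2H+1)\iota^2/4\le\iota^2H/4$.
Mixtures preserve this bound, which proves the claim by induction.
The two iterates are therefore within $H^{3/2}/(2K)$ in $W_1$. \qed

\section{Conclusions}\label{sec:conc}

Up to logarithms, distributional TD along one trajectory is worth $m$ independent rollouts from every state after $mH/\mu_{\min}+\thit$ transitions.
This one statement yields optimal rates in several metrics, bounds adapted to the return distribution, and computable confidence bands.
Our analysis is limited to tabular representations and step sizes that do not decay.
We have not determined which logarithmic factors are necessary, or whether quantile TD, whose update is nonlinear, has a similar representation.

\appendix

\section{Omitted Proofs in Section~\ref{sec:outline}}\label{app:rep}

\subsection{Proof of Lemma~\ref{lem:paths}}

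We first treat an irreducible chain started from $\mu$.

\paragraph{Step 1: the table of last exits.}
A \emph{table} $A$ assigns to each state $y$ a transition $A(y)$ out of $y$, which we view as an arrow.
Call $(x,A)$ \emph{admissible} if following the arrows from any state leads to $x$.
This condition does not involve $A(x)$.
It is equivalent to saying that the arrows form exactly one cycle and that $x$ lies on it.

Let $\mathsf P$ be the product of counting measure on $\gS$ and $\bigotimes_yQ_y$, restricted to admissible pairs and normalized.
The restriction is nonzero because some state can be reached from all states.
Draw $(s_0,A_0)\sim\mathsf P$.
At time $t$, draw $e_t\sim Q_{s_t}$, obtain $A_{t+1}$ by replacing $A_t(s_t)$ with $e_t$, and move to the endpoint $s_{t+1}$ of $e_t$.

The replacement preserves $\mathsf P$, because admissibility does not involve $A(x)$.
The move preserves $\mathsf P$, because for a fixed table it permutes the states of the cycle.
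Thus $(s_t,A_t)\sim\mathsf P$ for all $t$.
In particular, the law of $s_0$ is stationary, so $(e_0,\dots,e_{T-1})$ has the law of the data.

\paragraph{Step 2: fresh samples in backward time.}
Put $N_t=A_t(s_t)$.
If $t=u^+$ for some $u\ge0$, then $N_t=e_u$.
Otherwise $N_t=A_0(s_t)$.
Take the colors independent of the process in Step 1.
Let $\gH_t$ be generated by the colors, $s_t$, the transitions $e_t,\dots,e_{T-1}$, and the entries $A_t(y)$ for $y\ne s_t$.

Under $\mathsf P$, the entry $A(x)$ has law $Q_x$ given $x$ and the other entries.
Also, $e_t,\dots,e_{T-1}$ are independent of $A_t$ given $s_t$.
Hence
\begin{equation}\label{eq:fresh}
\operatorname{Law}(N_t\mid\gH_t)=Q_{s_t}.
\end{equation}
The table $A_t$ consists of $e_{t-1}$ and the entries $A_{t-1}(y)$ for $y\ne s_{t-1}$.
Therefore $\gH_{t-1}$ contains both $\gH_t$ and $\sigma(N_t)$.
The position $Y^i_t$ of delayed walker $i$ is $\gH_t$-measurable.

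\paragraph{Step 3: reservations.}
For $t=T,\dots,1$, say that walker $i$ \emph{reserves} $N_t$ if $c_t=i$ and $Y^i_t=s_t$.
This event belongs to $\gH_t$, and it occurs for at most one $i$.

Suppose it occurs.
If $t=u^+$, the trajectory does not visit $s_t$ strictly between times $u$ and $t$.
So the walker stays in place, makes no further reservation at those times, and then takes $e_u=N_t$.
If there is no such $u$, the walker never moves or reserves again.
Conversely, every transition taken by a walker was reserved by it.
Thus the reservations of walker $i$, in order, form a path from $s$, which we call its \emph{record}.
The transitions it takes form an initial segment of this record.

Complete each final record to an infinite path $\Gamma^i$ by an independent trajectory from its endpoint.
Let $F_1,\dots,F_m$ be bounded measurable functions of infinite paths.
For a finite path $p$, let $h_i(p)$ be the expected value of $F_i$ on such a completion of $p$.
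At time $t$ at most one record is extended, and by \eqref{eq:fresh} the new transition has the correct conditional law.
So $\prod_ih_i(\text{record }i)$, evaluated just before time $t$, is an $(\gH_t)$-martingale as $t$ decreases from $T$ to $0$.
It follows that $\EB\prod_iF_i(\Gamma^i)=\prod_ih_i(\emptyset)$.
Hence the $\Gamma^i$ are independent trajectories from $s$.
They are exchangeable given $\gD$ because the construction is symmetric in the colors.

\paragraph{Step 4: an arbitrary chain and start.}
By conditioning on $s_0$, we may assume that the trajectory starts at a fixed state $o$.
Put $\epsilon=1/(T+1)$.
Replace $Q_y$ by the law that draws from $Q_y$ with probability $1-\epsilon$, and otherwise makes a specially marked \emph{reset} transition to $o$.
Now $o$ can be reached from all states, so Steps 1 and 2 apply to the modified chain.

In Step 3, close a record permanently when its walker first reserves a reset, and leave that reset out.
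Complete all records using the original laws $Q_y$.
Given $\gH_t$ and that it is not a reset, $N_t$ has law $Q_{s_t}$.
The same martingale therefore shows that the $\Gamma^i$ are independent trajectories of the \emph{original} chain.

Let $\mathcal O$ be the event that $s_0=o$ and none of $e_0,\dots,e_{T-1}$ is a reset.
Every stationary law of the modified chain gives $o$ mass at least $\epsilon$.
Hence
\[
\PB(\mathcal O)\ge\epsilon(1-\epsilon)^T\ge\frac1{e(T+1)} .
\]
Given $\mathcal O$, the data have the law of the original trajectory from $o$, and the colors remain independent of them.
No walker takes a reset, so the transitions taken by walker $i$ still form an initial segment of $\Gamma^i$.
Conditioning on $\mathcal O$ multiplies probabilities by at most $e(T+1)$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

The maps $\phi_t$ commute with translations of $z$, so we may start both ledgers from $(0,U)$.
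The ledgers then have bounded densities, supported in $\{0,\dots,T\}\times[0,H+\kappa]^d$.
All integrals below are over $\Xi$.

At a given time, let $w_y$ be the density of the ledger of the TD walker on the event that its position is $y$.
For the delayed walker, let $a_y$ and $\beta u_y$ be the corresponding densities on the events that it is ready at $y$ and waiting at $y$.
Put $v_y=a_y+\beta u_y$.
With $\varphi(p)=p\log p$ and $B(p,q)=p\log(p/q)-p+q\ge0$, define
\[
D=\sum_y\int B(v_y,w_y),\qquad
\gE=\sum_y\int\big(\varphi(a_y)+\beta\varphi(u_y)\big).
\]
Initially $D=0$, and at the end $D=\KL(v\|w)$.
We show that reading a transition never increases
\begin{equation}\label{eq:potential}
D+\frac{\beta}{1-\beta}\,\gE .
\end{equation}
Let the transition be $e_t=(x,r,x')$, and write $f^\phi=f\circ\phi_t^{-1}$.
Just before $e_t$ is read we have $u_{x'}=0$, because a walker at $s_{t+1}$ is ready at time $t+1$.

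\paragraph{Case 1: a loop.}
Here $u_x=0$.
Both $a_x=v_x$ and $w_x$ are transformed by $f\mapsto(1-\alpha_t)f+\alpha_tf^\phi$.
The functions $B$ and $\varphi$ are convex, and $\phi_t$ preserves the measure.
So neither $D$ nor $\gE$ increases.

\paragraph{Case 2: $x\ne x'$.}
Write $a=a_x$, $u=u_x$ and $c=(1-\beta)a+\beta u$.
The densities that change are
\[
a_x\leftarrow c,\qquad u_x\leftarrow0,\qquad u_{x'}\leftarrow a^\phi,\qquad
w_x\leftarrow(1-\alpha)w_x,\qquad w_{x'}\leftarrow w_{x'}+\alpha w_x^\phi ,
\]
where the right-hand sides use the old values.
Since $\int\varphi(a^\phi)=\int\varphi(a)$, the decrease of $\gE$ is
\begin{equation}\label{eq:drop}
\int\big((1-\beta)\varphi(a)+\beta\varphi(u)-\varphi(c)\big)
=\int\big((1-\beta)B(a,c)+\beta B(u,c)\big)
\ge(1-\beta)\int B(a,c).
\end{equation}

The mass $v_x=c+\beta a$ splits into a part $c$ that stays and a part $\beta a$ that moves to $x'$.
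By the log-sum inequality, $B$ is subadditive in the pair of its arguments.
So the increase of $D$ is at most the integral of
\[
B\big(c,(1-\alpha)w_x\big)+B(\beta a,\alpha w_x)-B(v_x,w_x)
=c\log\frac{c}{(1-\alpha)v_x}+\beta a\log\frac{\beta a}{\alpha v_x}.
\]
Our step sizes satisfy $1-\alpha=\alpha/\beta=1/(1+\beta)$.
With $\bar c=(c+\beta a)/(1+\beta)$, the last expression therefore equals $B(c,\bar c)+\beta B(a,\bar c)$.
The weighted mean $\bar c$ minimizes $q\mapsto B(c,q)+\beta B(a,q)$.
Taking $q=c$ shows that $D$ increases by at most $\beta\int B(a,c)$.
Together with \eqref{eq:drop}, this shows that \eqref{eq:potential} does not increase.

\paragraph{The range of the entropy.}
Initially $\gE=\log\kappa^{-d}$ if the delayed walker is ready, and $\gE=\log(m\kappa^{-d})$ if it is waiting.
At all times, $(a_y,u_y)_y$ is a probability density for the reference measure that gives weight $1$ to each ready copy of $\Xi$ and weight $\beta$ to each waiting copy.
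Its support has measure at most $(1+\beta)|\gS|(T+1)(H+\kappa)^d$.
By Jensen's inequality, $\gE$ is at least minus the logarithm of this number.
Since $m(1+\beta)=m+1$, the total decrease of $\gE$ is at most $\Lambda$.
Finally, $\beta/(1-\beta)=1/(m-1)$. \qed

\section{Omitted Proofs in Sections~\ref{sec:alg} and~\ref{sec:eff}}\label{app:eff}

\subsection{Proof of Lemma~\ref{lem:thin}}

Let $G^{(j)}$ be the return when deletions are carried out only at positions $j,j+1,\dots$.
Then $G^{(0)}=G^\star(s)$ and $G^{(j)}\to G^\pi(s)$.
The returns $G^{(j)}$ and $G^{(j+1)}$ differ only if position $j$ is deleted, which has probability at most $\alpha$.
In that case their difference is $\gamma^j(r_j-(1-\gamma)X)$ up to sign, where $X\in[0,H]^d$ is the return of the later surviving transitions.
This vector has norm at most $\gamma^j$.
Summing over $j$ gives the bound $\alpha H\le H/m$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

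Take states $1$ and $2$, and start at $2$.
Rewards are uniform on $[1/2,1]$ at state $1$ and on $[0,1/2]$ at state $2$, independently of the next state.
The return densities are then at most $2$.
The chain moves from $2$ to $1$ with probability $q=2\mu_0/H$.
It moves from $1$ to $2$ with probability $p$, equal to either $p_0=1/(2H)$ or $p_1=(1+\epsilon)p_0$.
In both models $\mu_0\le\mu(1)\le4\mu_0$, $\mu(2)\ge1/2$ and $\thit\le H/\mu_0$.

Solving the Bellman equation gives
\[
V^\pi(1)=\frac H4+\frac H2\cdot\frac{1+\gamma Hq}{1+\gamma H(p+q)} .
\]
The two denominators are at most $2$ and $5/2$, and they differ by at least $\epsilon/4$.
So the two values differ by at least $H\epsilon/40$.

Since $p+q\le1$, we have $\PB(s_t=1)\le\mu(1)$ for all $t$.
The relative entropy between the two laws of $\gD$ is therefore at most
\[
4\mu_0T\,\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{4\mu_0T\epsilon^2}{H}\le\frac18 .
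\]
By Pinsker's inequality, their total variation distance is at most $1/4$.
In one of the models, the mean of $\hat\eta(1)$ thus has error at least $H\epsilon/80$ with probability at least $3/8$.
The error of the mean is at most the $W_1$ error. \qed

\subsection{Proof of Theorem~\ref{thm:tal}}

We use Talagrand's inequality in the form of \citet{bousquet2002}.
Let $Z=\sup_g\hat\eta_mg$, where $g$ ranges over a countable class of centered functions bounded by $b'$, and let $\bar v=\sup_g\var(g)+2b'\,\EB Z$.
Then
\begin{equation}\label{eq:bousquet}
\log\EB e^{\theta m(Z-\EB Z)}\le\frac{m\bar v\theta^2}{2(1-\theta b'/3)},\qquad0<\theta<3/b' .
\end{equation}

Write $\eta=\eta^\star(s)$.
We may assume that $\eta f=0$ for all $f\in\gF$ and that $\gF=-\gF$.
Take $\bar\eta$ and $\nu$ from Theorem~\ref{thm:rep}, so that $\KL(\bar\eta\|\nu)\le2L/m$.
Fix $0<\lambda\le1/(2b)$.
The Donsker--Varadhan inequality gives
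\[
\bar\eta\log(1-\lambda f)\le\frac{2L}m+\log(1-\lambda\nu f)\le\frac{2L}m-\lambda\nu f .
\]
Put $g_f=f+\lambda(f^2-\eta f^2)$.
Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we obtain
\begin{equation}\label{eq:linear}
\sup_f\nu f\le\frac{2L}{\lambda m}+\lambda\sigma^2+\sup_f\bar\eta g_f .
\end{equation}

The functions $g_f$ are centered, are bounded by $3b/2$, and have variance at most $9\sigma^2/4$.
Symmetrization, contraction and desymmetrization \citep[Chapter~11]{blm2013} cost factors $2$, $2b$ and $2$, and give $\EB\sup_f(\hat\eta_m-\eta)f^2\le8bR$.
Hence $Z=\sup_f\hat\eta_mg_f$ satisfies $\EB Z\le R+8\lambda bR\le5R$.
With $W=\sigma^2+8bR$, it follows that $\bar v\le9\sigma^2/4+15bR\le9W/4$.

Combine \eqref{eq:transfer} with \eqref{eq:bousquet} and apply Chernoff's bound.
Outside an event of probability at most $e(T+1)e^{-L}\le\delta/|\gS|$,
\[
\sup_f\bar\eta g_f\le R+8\lambda bR+\sqrt{\frac{9WL}{2m}}+\frac{bL}{2m}.
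\]
Choose $\lambda=\min\{1/(2b),\sqrt{2L/(mW)}\}$.
Then $2L/(\lambda m)+\lambda W\le\sqrt{8WL/m}+4bL/m$.
Since $\sqrt8+\sqrt{9/2}<5$, \eqref{eq:linear} yields $\sup_f\nu f\le R+5\sqrt{WL/m}+5bL/m$.
Finally, $|\eta_T(s)f-\nu f|\le C_\gF\,\omega_T(s)$. \qed

\subsection{Proof of Corollary~\ref{cor:w1}}

Apply Theorem~\ref{thm:tal} to a countable dense set of $1$-Lipschitz functions, with $b=H$.
Since $5\sqrt{8HRL/m}\le R+50HL/m$, we get
\[
W_1(\eta_T(s),\eta^\star(s))\le2R+5\sigma\sqrt{L/m}+55HL/m+\omega_T(s).
\]
Lemma~\ref{lem:thin} gives $W_1(\eta^\star(s),\eta^\pi(s))\le H/m$.
Applying its coupling to each of the $m$ draws gives $R\le R_m(s)+2H/m$.
It also gives $\EB\|G^\star(s)-G^\pi(s)\|^2\le H^2/m$, so we may take $\sigma=\sigma(s)+H/\sqrt m$.
Substitute these bounds, use $L\ge1$, and take a union bound over $s$.
For the mean, use the single function $f(x)=x$, for which $R\le\sigma/\sqrt m$. \qed

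\subsection{Proof of Theorem~\ref{thm:band}}

Fix $s$ and $x\in\kappa\ZB\cap[0,H]$.
Let $p$, $\bar p$ and $p'$ be the values at $x$ of the distribution functions of $\eta^\star(s)$, $\bar\eta$ and $\nu$.
By \eqref{eq:transfer}, $\EB e^{\theta m\bar p}\le e(T+1)(1-p+pe^\theta)^m$ for all real $\theta$.
Chernoff's bound gives
\[
\PB\big(\kl(\bar p\|p)>L/m\big)\le2e(T+1)e^{-L}.
\]
There are at most $|\gS|(1+H/\kappa)$ pairs $(s,x)$, so these probabilities sum to at most $e\delta/(m+1)\le\delta$.

Work outside these events.
Data processing gives $\kl(\bar p\|p')\le\Lambda/(m-1)$.
By Jensen's inequality,
\begin{align*}
\Delta^2\ge\kl(\bar p\|p)+\kl(\bar p\|p')
&\ge-2\log\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)\\
&=-2\log\cos\big(\vartheta(p)-\vartheta(p')\big)
\ge\big(\vartheta(p)-\vartheta(p')\big)^2 .
\end{align*}
The two distribution functions agree outside $[0,H]$.
Hence
\begin{equation}\label{eq:grid}
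\big|\vartheta(F_{\eta^\star(s)}(x))-\vartheta(F_\nu(x))\big|\le\Delta\qquad\text{for all }x\in\kappa\ZB .
\end{equation}
By monotonicity, for every real $x$,
\[
\vartheta(F_\nu(x-\kappa))-\Delta\le\vartheta(F_{\eta^\star(s)}(x))\le\vartheta(F_\nu(x+\kappa))+\Delta .
\]
Since $W_1(\nu,\eta_T(s))\le h^2$, Markov's inequality gives $F_{\eta_T(s)}(x-h)-h\le F_\nu(x)\le F_{\eta_T(s)}(x+h)+h$ for all $x$.
Combining the last two statements proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:rho}}

We allow any initial vector $\rho_0$ and any fixed initial state, and we let the trajectory run forever.
Define
\[
\Psi_t=\|\rho_t\|_2^2-\alpha\rho_t(s_t)^2 .
\]
Since $\alpha\le1/3$, we have $\frac23\|\rho_t\|_2^2\le\Psi_t\le\|\rho_t\|_2^2$.

If $e_t$ is not a loop, put $g_t=\gamma\rho_t(s_{t+1})-\rho_t(s_t)$.
Expanding the square gives
\[
\Psi_t-\Psi_{t+1}=\alpha(1-\gamma^2)\rho_{t+1}(s_{t+1})^2+\alpha(1-\alpha)g_t^2 .
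\]
If $e_t$ is a loop, put $g_t=0$.
Then $\rho_{t+1}(s_t)=(1-\alpha_t/H)\rho_t(s_t)$, and so
\[
\Psi_t-\Psi_{t+1}=(1-\alpha)\big(\rho_t(s_t)^2-\rho_{t+1}(s_t)^2\big)\ge\frac{2(1-\alpha)\alpha_t}{H}\,\rho_{t+1}(s_{t+1})^2 .
\]
In both cases $\Psi_t-\Psi_{t+1}\ge\frac\alpha H\rho_{t+1}(s_{t+1})^2+\frac23\alpha g_t^2$.
Summing over $t$ shows that, on every trajectory,
\begin{equation}\label{eq:energy}
\sum_{t\ge0}\rho_t(s_t)^2\le\frac{4H}{3\alpha}\|\rho_0\|_2^2,
\qquad
\sum_{t\ge0}\alpha^2g_t^2\le\frac12\|\rho_0\|_2^2 .
\end{equation}

An entry of $\rho_t$ is constant between visits to its state, and $\rho_{t+1}(s_t)^2\le2\rho_t(s_t)^2+2\alpha^2g_t^2$.
Therefore
\[
\sum_{t\ge0}\|\rho_t\|_2^2\le\sum_y(1+\tau_y)\rho_0(y)^2+2\sum_{t\ge0}(t^+-t)\big(\rho_t(s_t)^2+\alpha^2g_t^2\big).
\]
Given the history up to $s_t$, the mean of $t^+-t$ is $1/\mu(s_t)$ by Kac's formula.
Given the history up to $s_{t+1}$, it is at most $\thit$.
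Use the first fact for the terms $\rho_t(s_t)^2$ and the second for the terms $g_t^2$.
With \eqref{eq:energy}, this gives
\[
\EB\sum_{t\ge0}\Psi_t\le\Big(2\thit+\frac{8H}{3\alpha\mu_{\min}}\Big)\|\rho_0\|_2^2\le\frac{T_0}2\,\Psi_0 .
\]
Since $\Psi_t$ is nonincreasing, $\EB\Psi_{T_0}\le\Psi_0/2$.
Iterating by the Markov property from $\rho_0\equiv1$ gives $\EB\Psi_T\le2^{-\lfloor T/T_0\rfloor}|\gS|$, and the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:complexity}}

Let $\kappa\le H$ and $T=\lceil T_0\log_2(3|\gS|H^2/(\kappa^2\delta))\rceil$.
For \CTD, take $K\ge H^{3/2}/(2\kappa)$.
By Proposition~\ref{prop:rho} and Markov's inequality, $\max_s\omega_T(s)\le3\kappa$ with probability at least $1-\delta$.
We work on this event, together with the event of Corollary~\ref{cor:w1} in case (a) and the event \eqref{eq:grid} in the other cases.
Assume $m\ge L$, and let $C$ denote a universal constant.

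For (a), use $R_m(s)\le H/(2\sqrt m)$ and $\sigma(s)\le H/2$.
The error is at most $C(H\sqrt{L/m}+\kappa)$.

For (b) and (c), round $\nu$ and $\eta^\star(s)$ up to the grid $\kappa\ZB$, obtaining laws $\nu'$ and $\eta'$ on $[0,2H]$.
By \eqref{eq:grid}, both $|F_{\nu'}-F_{\eta'}|$ and $|\sqrt{F_{\nu'}}-\sqrt{F_{\eta'}}|$ are at most $\Delta$ everywhere.
Also $W_1(\nu',\eta_T(s))\le4\kappa$ and $W_1(\eta',\eta^\pi(s))\le\kappa+H/m$.
Since $\ell_2^2\le W_1$, the error in (b) is at most $C(\sqrt{HL/m}+\sqrt\kappa)$.
The map $u\mapsto(1-u^2/q)_+$ is $(2/\sqrt q)$-Lipschitz, and $\CVaR_q$ is $(1/q)$-Lipschitz in $W_1$.
So the error in (c) is at most
\[
C\Big(H\sqrt{\frac{L}{qm}}+\frac{H}{qm}+\frac\kappa q\Big).
\]

For (d), Theorem~\ref{thm:band} bounds the error by $\Delta+\sqrt{3\kappa}+M(\kappa+\sqrt{3\kappa})$.

In the four cases, take $\kappa$ to be a small constant times $\varepsilon$, $\varepsilon^2$, $q\varepsilon$ and $\varepsilon^2/(1+M)^2$, respectively.
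Take $m$ to be the least integer with $m\ge C'LN/H$, for a large constant $C'$.
Each error is then at most $\varepsilon$.
Since $L$ grows only logarithmically with $m$, we have $m=\tO(N/H)$, and hence $T=\tO(N/\mu_{\min}+\thit)$.
Replacing $\delta$ by $\delta/2$ completes the proof. \qed

\end{document}
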